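# Submodular Maximization under Supermodular Constraint: The Limits of One Pass

Claude

*Autonomous unpublished manuscript*

## Abstract

Srivastava and Teng analyze a greedy algorithm for maximizing a monotone submodular function under a budget on a supermodular cost of curvature γ. We ask how far their guarantees can be kept, or improved, by an algorithm that reads the elements once, in adversarial order, and stores only a sublinear number of them.

When the budget may be exceeded by one element, as in their work, the optimal one-pass ratio is exactly (1−γ)/(2−γ). For objectives of curvature c, no such algorithm beats (1−c)(1−γ) + c(1−γ)/(2−γ), and we match this bound when every element has small value. In particular, their guarantee of 1−γ for modular objectives cannot be improved in one pass.

We also bound the benefit of exceeding the budget by a factor β. For fixed β and γ → 1, the one-pass ratio is at most (1+o(1))(1−γ), whereas greedy gains a factor 1+ln β. For fixed γ and β → ∞, it is 1−Θ(β^(−1/p)), where p = log₂((2−γ)/(1−γ)). The lower bounds are unconditional and allow randomization and unlimited computation.

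| Setting | Offline greedy guarantee [8] | Optimal one-pass ratio |
|---|---|---|
| Any objective, one extra element | $1-e^{-(1-\gamma)}$ | $\frac{1-\gamma}{2-\gamma}$ |
| Modular objective, small elements | $1-\gamma$ | $1-\gamma$ |
| Curvature $c$, small elements | $1-(1-(1-c)(1-\gamma))^{1/(1-c)}$ | $(1-c)(1-\gamma)+c\frac{1-\gamma}{2-\gamma}$ |
| Fixed $\beta$, $\gamma\to1$, small elements | $(1+\ln\beta-o(1))(1-\gamma)$ | $(1\pm o(1))(1-\gamma)$ |
| Any objective, fixed $\gamma>0$, $\beta\to\infty$ | $1-O(\beta^{-(1-\gamma)/\gamma})$ | $1-\Theta(\beta^{-1/p})$ |

*Table 1: Summary of the results.*

## 1 Introduction

Greedy selection is the usual way to choose a valuable subset of a data set, but it scans all the data again for each element it picks. On large inputs it is often replaced by a streaming algorithm. Under a cardinality constraint the price of this replacement is known exactly: the ratio falls from $1-1/e$ to $1/2$ [1, 3].

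Srivastava and Teng [8] extend the greedy analysis to costs under which selected elements interfere with one another. They measure the interference by a new notion of curvature that compares whole sets. Their tightness theorem concerns the greedy rule alone. We prove lower bounds, as functions of this curvature, for every one-pass algorithm.

### 1.1 Algorithmic Characterizations

The problem is

$$\max_{S\subseteq V} f(S)\quad\text{subject to}\quad g(S)\le\theta .$$

Here $|V|=n$ and $\theta>0$. Both functions are normalized and monotone, $f$ is submodular, and $g$ is supermodular. We write OPT for the optimum, and $k$ for a known upper bound on the size of a feasible set. Following [8], $g$ has *curvature at most* $\gamma\in[0,1)$ if

$$g(S\cup T)-g(S)\le \frac{g(T)}{1-\gamma}\qquad\text{whenever } g(S)\le g(T). \tag{1}$$

A set is *nearly feasible* if deleting at most one element makes it feasible. The greedy algorithm of [8] returns such a set.

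A *one-pass algorithm* receives the elements in adversarial order and stores some of them. A discarded element is lost, and the output must consist of stored elements. Our algorithms query $f$ and $g$ only on stored elements. Our lower bounds allow unlimited computation and queries on any set of elements that have already arrived.

We say that a ratio *needs linear memory* if every randomized one-pass algorithm that attains it in expectation must store $\Omega(n)$ elements, even when $k$ is a constant. Define

$$\rho(\gamma,c)=(1-c)(1-\gamma)+c\,\frac{1-\gamma}{2-\gamma}.$$

**Theorem 1.1 (One-Pass Barrier).** *Fix $\gamma\in[0,1)$ and $c\in[0,1]$. For costs of curvature at most $\gamma$ and objectives of curvature at most $c$, every ratio above $\rho(\gamma,c)$ needs linear memory. This holds even if nearly feasible outputs are allowed and every element is worth at most an arbitrarily small fixed fraction of OPT.*

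**Theorem 1.2 (Matching Guarantees).** *Let $g$ have curvature at most $\gamma$, and let $0<\varepsilon\le1/10$. There are deterministic one-pass algorithms with the following guarantees.*

*(i) For any $f$, the output is nearly feasible and has ratio $\frac{1-\gamma}{2-\gamma}-2\varepsilon$. The algorithm stores $O(k\varepsilon^{-1}\log(k/\varepsilon))$ elements.*

*(ii) If $f$ has curvature at most $c$ and $f(v)\le\varepsilon^4\,\mathrm{OPT}$ for all $v$, the output is feasible and has ratio $\rho(\gamma,c)-14\varepsilon$. The algorithm stores $(k/\varepsilon)^{O(1/\varepsilon^3)}$ elements.*

Theorem 3.6 of [8] shows that greedy keeps improving as it runs past the budget. The next theorem describes this trade-off for one pass.

**Theorem 1.3 (Limits of Overflow).** *Let $g$ have curvature at most $\gamma$, and allow outputs of cost up to $\beta\theta$.*

*(i) For all $\beta\ge1$ and $\varepsilon>0$ there is $\gamma_0<1$ such that, for every $\gamma\in[\gamma_0,1)$, the ratio $(1+\varepsilon)(1-\gamma)$ needs linear memory, even for $f(S)=|S|$.*

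*(ii) Let $p=\log_2\frac{2-\gamma}{1-\gamma}$. For general $f$ and $\beta\ge1$, every ratio above $1-1/(1+\beta^{1/p})$ needs linear memory. For $\beta\ge2^p$ and $0<\varepsilon\le1/10$, the ratio $1-\frac{4}{1-\gamma}\beta^{-1/p}-2\varepsilon$ is attainable by storing $O(\beta^{1/p}k\varepsilon^{-1}\log(k/\varepsilon))$ elements.*

### 1.2 One-Pass Selection in Machine Learning

The applications in [8] include choosing samples to label, sensors, and debating agents. When the candidates are too numerous to retain, our results say what a curvature bound alone can promise.

Their experiments use costs with curvature bound $2/3$. For this value, the best one-pass guarantee is $1/4$, against about $0.283$ for greedy. The same value is a turning point for overflow. The exponent $1/p$ is smaller than their exponent $(1-\gamma)/\gamma$ when $\gamma<2/3$, and larger when $\gamma>2/3$. Below $2/3$, their rate of convergence is therefore impossible in one pass. Above $2/3$, one pass already improves on it.

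### 1.3 Approximation Results in Similar Problems

For a cardinality constraint, Badanidiyuru et al. [1] obtain $1/2-\varepsilon$ in one pass. We use their thresholding and their method of guessing OPT. Feldman, Norouzi-Fard, Svensson and Zenklusen [3] prove that $1/2$ is optimal, in a communication model that counts bits. This is the closest earlier lower bound, and it corresponds to $\gamma=0$, $c=1$ in Theorem 1.1.

The idea of hiding one useful element in each batch of a stream comes from [3] and from Huang et al. [4]. Our new ingredient is a way to do this with moving averages. It reduces (1), a condition on all pairs of sets, to two inequalities in one variable.

Streaming under linear knapsack and matroid constraints is studied in [5, 10], and offline packing under convex quadratic costs in [6]. Bai and Bilmes [2] use a more restrictive, elementwise supermodular curvature. We are not aware of earlier streaming bounds under (1).

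We borrow two further tools. Adding or removing a modular part to control curvature is due to Sviridenko, Vondrák and Ward [9]. The potential in Appendix A.1 follows the drift-plus-penalty method from queueing [7].

## 2 Background

Write $f(T\mid S)=f(S\cup T)-f(S)$, and similarly for $g$. For $v\notin S$, the marginal $f(v\mid S)$ is nonincreasing in $S$, and $g(v\mid S)$ is nondecreasing in $S$. The objective has *curvature at most $c$* if $f(v\mid S)\ge(1-c)f(v)$ for all $v\notin S$. Thus $c=0$ means modular, and $c=1$ is no restriction. Throughout,

$$K=\frac1{1-\gamma},\qquad\text{so that}\qquad \rho(\gamma,c)=\frac{1-c}{K}+\frac{c}{K+1}\quad\text{and}\quad 2^p=K+1 .$$

**Lemma 2.1.** *Let $g$ be normalized and monotone.*

*(a) It suffices to check (1) for disjoint sets. In particular, (1) holds if $g(S\cup T)\le\frac{K+1}{2}(g(S)+g(T))$ for all disjoint $S,T$.*

*(b) If (1) holds and $g(S),g(T)\le M$, then $g(T\mid S)\le KM$ and $g(S\cup T)\le(K+1)M$.*

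*Proof.* (a) Replacing $S$ by $S\setminus T$ preserves the union and does not increase $g(S)$. For $g(S)\le g(T)$, the stated condition gives $g(T\mid S)\le\frac{K-1}{2}g(S)+\frac{K+1}{2}g(T)\le Kg(T)$.

(b) If $g(S)\le g(T)$, apply (1). Otherwise $g(T\mid S)=g(S\mid T)+g(T)-g(S)\le(K-1)g(S)+g(T)\le KM$. ∎

## 3 Methods and Analysis

### 3.1 Threshold Selection based on Ratio-Marginal

Both algorithms discard elements with $g(v)>\theta$ and guess OPT, which we may assume is positive. Let $\nu$ be the largest singleton value seen so far. We keep one copy of the algorithm for each power $\tau$ of $1+\varepsilon$ in $[\nu,k\nu/\varepsilon]$, and return the best output. There are $O(\varepsilon^{-1}\log(k/\varepsilon))$ copies at any time.

The final value of $\nu$ lies in $[\mathrm{OPT}/k,\mathrm{OPT}]$. Hence the copy with $\mathrm{OPT}\le\tau<(1+\varepsilon)\mathrm{OPT}$ is eventually started and is never deleted. Each element it misses is worth less than $\varepsilon\tau/k$. We analyze this copy and rescale so that $\theta=\tau=1$. Then:

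> (N) Every feasible set has value at most 1, and the stream contains a feasible set $O$ with $f(O)\ge1-2\varepsilon$.

**Algorithm 1** (threshold rule with $t$ blocks)

1. Set $\lambda=1/(t+K)$. Start with $t$ empty open blocks, and let $S$ denote their union.
2. When $v$ arrives, add it to the first open block $B$ with $f(v\mid S)\ge\lambda\,g(v\mid B)$, if there is one.
3. Close a block as soon as its cost exceeds 1.
4. At the end of the stream, return $S$.

### 3.2 Main Guarantees

**Proposition 3.1 (Threshold Guarantee).** *Under (N), Algorithm 1 returns a set with $f(S)\ge\frac{t}{t+K}-2\varepsilon$. Each block is nearly feasible. If $t$ is a power of two, then $g(S)\le(2t)^p$.*

*Proof.* If all blocks are closed, summing the acceptance inequalities gives $f(S)\ge\lambda t$. Otherwise, let $B$ be a block that is open at the end. Every element of $O\setminus S$ failed the test for $B$ on arrival, and it still fails for the final sets. By Lemma 2.1(b),

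$$f(O)-f(S)\le\sum_{o\in O\setminus S}f(o\mid S)\le\lambda\sum_{o\in O\setminus S}g(o\mid B)\le\lambda\,g(O\mid B)\le\lambda K .$$

Both cases give the claimed value.

A block is a feasible set plus at most one feasible singleton, so it costs at most $K+1=2^p$. Merge the blocks in pairs for $\log_2t$ rounds. Each round multiplies the cost bound by $2^p$. ∎

Taking $t=1$ proves Theorem 1.2(i). We now construct the instances for Theorem 1.1.

**The Stream.** The stream consists of batches $V_1,\dots,V_m$, each of $N$ elements, where $m$ is a constant and $N\to\infty$. In each batch, an element $o_j$ is chosen uniformly and independently. Let $O=\{o_1,\dots,o_m\}$, and call all other elements *decoys*. For a set $S$, put

$$n_j=|S\cap V_j|,\qquad b_j=\mathbf 1[o_j\in S],\qquad a_j=n_j-b_j .$$

All three are zero for $j>m$. Call a set function *causal* if it is a sum over $j$ in which the $j$th term depends only on $a_1,\dots,a_{j-1},n_j$ and vanishes when $n_j=0$.

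**Lemma 3.2 (Hiding).** *Let $f$ and $g$ be causal, with $f(v)=1$ for all $v$, $f(O)=m$ and $g(O)\le\theta$. Suppose that permitted outputs are closed under taking subsets, and that every permitted set of decoys has value at most $\alpha m$. Then every ratio above $\alpha$ needs linear memory.*

*Proof.* On subsets of $V_1\cup\dots\cup V_j$, the values of $f$ and $g$ do not depend on the choice of $o_j$. The set stored at the end of batch $j$ is therefore independent of $o_j$. If at most $\zeta N$ elements are stored, $o_j$ survives with probability at most $\zeta$.

The output satisfies $f(S)\le f(S\setminus O)+|S\cap O|$, so $\mathbb E f(S)\le(\alpha+\zeta)m$. This bound also holds for some fixed choice of $O$. Finally, $\mathrm{OPT}\ge m$ and $\zeta N=\zeta n/m$. ∎

**The Submodular Function $h$.** Fix a small $\delta>0$. Define the moving average of the decoy counts by

$$u_0=0,\qquad u_j=\frac{u_{j-1}+\delta a_j}{1+\delta}\quad(j\ge1).$$

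Each $u_j$ is a nonnegative modular function of $S$. With $q=1/(1+\delta)$, a decoy in batch $i$ contributes $(1-q)q^{j-i}$ to $u_j$ for every $j\ge i$. Hence

$$|S|=\sum_{j\ge1}(u_j+b_j). \tag{2}$$

Let $\sigma(x)=\log_{1+\delta}(1+\delta x)$, and define

$$h(S)=\sum_{j\ge1}\sigma\Big(\frac{n_j}{1+u_{j-1}}\Big),\qquad h_0(S)=\sum_{j\ge1}\frac{u_j+b_j}{1+u_j}.$$

The function $h$ is causal, with $h(v)=1$ for every $v$ and $h(O)=m$.

**Lemma 3.3.** *The function $h$ is normalized, monotone and submodular, and $h_0\le h\le(1+\delta)h_0$.*

*Proof.* The $j$th term of $h$ is the logarithm of $(1+u_{j-1}+\delta n_j)/(1+u_{j-1})$. Its numerator equals $1+u_j+\delta(u_j+b_j)$. Since $u_0=0$ and $u_j\to0$, we may pair each numerator with the next denominator. This gives

$$h(S)=\sum_{j\ge1}\sigma\Big(\frac{u_j+b_j}{1+u_j}\Big). \tag{3}$$

The map $u\mapsto\sigma(u/(1+u))$ is increasing and concave, and tends to 1. The $j$th term of (3) is this map applied to the modular function $u_j$, with $o_j$ given infinite weight. Each term is therefore monotone and submodular. The bounds follow from $x\le\sigma(x)\le(1+\delta)x$ on $[0,1]$. ∎

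We record the consequence for a set $S$ of $O(m)$ decoys, with $\delta$ fixed and $m\to\infty$. Let $m'=m+\lceil\sqrt m\rceil$, and let $\bar u$ be the mean of $u_1,\dots,u_{m'}$. The remaining $u_j$ sum to at most $q^{\sqrt m}|S|=o(1)$. By (2) and Jensen's inequality,

$$m'\bar u\le|S|\le m'\bar u+o(1),\qquad h(S)\le(1+\delta)\,m'\frac{\bar u}{1+\bar u}+o(1). \tag{4}$$

**The Supermodular Cost Function $g$.** Let $\kappa\in[1,K]$ solve

$$(\kappa+1)\big(1+(\kappa^2-1)\delta\big)=K+1 .$$

Then $\kappa\to K$ as $\delta\to0$. Define

$$g(S)=\kappa^2|S|-(\kappa^2-1)h(S),\qquad\theta=m .$$

This function is causal and supermodular, and all its marginals are at least 1. Thus $g(S)\ge|S|$, and feasible sets have at most $m$ elements. Also $g(O)=m$.

**Lemma 3.4.** *The cost $g$ has curvature at most $\gamma$.*

*Proof.* Let $g_0(S)=\kappa^2|S|-(\kappa^2-1)h_0(S)$. By (2),

$$g_0(S)=\sum_{j\ge1}\Gamma(u_j,b_j),\qquad\text{where}\quad\Gamma(u,b)=(u+b)\,\frac{1+\kappa^2u}{1+u}.$$

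Since $h_0(S)\le|S|\le g(S)$, Lemma 3.3 gives

$$g\le g_0\le\big(1+(\kappa^2-1)\delta\big)g. \tag{5}$$

We claim that for $u,u'\ge0$ and $b,b'\in\{0,1\}$ with $b+b'\le1$,

$$\Gamma(u+u',b+b')\le\frac{\kappa+1}{2}\big(\Gamma(u,b)+\Gamma(u',b')\big). \tag{6}$$

By symmetry there are two cases.

*Case $b=0$, $b'=1$.* Since $\Gamma(u',1)=1+\kappa^2u'$, the right side grows at least as fast in $u'$ as the left side. So we may take $u'=0$. Then

$$(\kappa+1)\big(\Gamma(u,0)+1\big)-2\Gamma(u,1)=\frac{(\kappa-1)(1-\kappa u)^2}{1+u}\ge0 .$$

*Case $b=b'=0$.* The function $\Gamma(\cdot,0)$ is convex, so we may replace both $u$ and $u'$ by their mean $z$. Then

$$(\kappa+1)\Gamma(z,0)-\Gamma(2z,0)=\frac{(\kappa-1)\,z\,\big[(1-\kappa z)^2+\kappa^2z(1+z)\big]}{(1+z)(1+2z)}\ge0 .$$

This proves (6). For disjoint $S$ and $T$, the quantities $u_j$ and $b_j$ add. Summing (6) over $j$ and using (5) yields $g(S\cup T)\le\frac{K+1}{2}(g(S)+g(T))$. Lemma 2.1(a) completes the proof. ∎

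*Proof of Theorem 1.1.* Take $f(S)=(1-c)|S|+c\,h(S)$. This objective is causal and has curvature at most $c$. Every element has value 1, and $\mathrm{OPT}=f(O)=m$.

Let $S$ be a feasible set of decoys. By Jensen's inequality and (5),

$$m'\,\Gamma(\bar u,0)\le g_0(S)\le(1+K^2\delta)\,m .$$

We have $\Gamma(0,0)=0$ and $\Gamma(1/\kappa,0)=1$. Convexity gives $\Gamma(u,0)\ge\kappa u$ for $u\ge1/\kappa$. Hence $\bar u\le r$, where $r=(1+K^2\delta)/\kappa$. By (4),

$$\frac{f(S)}{m}\le(1-c)\,r+c\,(1+\delta)\frac{r}{1+r}+o(1).$$

One extra element adds at most $1/m$ to this ratio. As $\delta\to0$, we have $r\to1/K$. Choosing $\delta$ small and then $m$ large brings the bound arbitrarily close to $\rho(\gamma,c)$. Now apply Lemma 3.2. ∎

### 3.3 Impact of Submodular Curvature of $f$

To match the barrier for $c<1$, we reweight the objective and let the threshold change a bounded number of times. Put

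$$\ell(S)=(1-c)\sum_{v\in S}f(v),\qquad f_1=f-\ell,\qquad\phi=\ell+\frac{K}{K+1}f_1 .$$

The functions $f_1$ and $\phi$ are monotone and submodular, and $\phi\le f$.

**Algorithm 2** (threshold schedules)

1. List every sequence $(\lambda_1,\dots,\lambda_s)$ with $0\le s\le k$ whose entries are multiples of $\varepsilon$ in $[\varepsilon,5/\varepsilon]$ and which changes value at most $4/\varepsilon^3$ times.
2. For each sequence, in parallel, grow a set $S$ from $\varnothing$. Its $i$th element is the first $v$ that arrives after all of $S$ and satisfies $\phi(v\mid S)\ge\lambda_i\,g(v\mid S)$.
3. Return the feasible set of largest $f$-value among these sets.

There are $(k/\varepsilon)^{O(1/\varepsilon^3)}$ sequences, which gives the memory bound in Theorem 1.2(ii).

*Proof idea for Theorem 1.2(ii).* We exhibit a schedule that spends about $1/K$ times the marginal cost of the optimal elements as they go by. It raises the threshold when spending runs ahead of this pace and lowers it when spending falls behind. A convex potential shows that it also collects about $1/K$ times their marginal $\phi$-value. Appendix A.1 gives the complete proof.

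**Remark.** The restriction on element values cannot simply be dropped from Theorem 1.2(ii). Let $\gamma>0$, and follow one batch $V_1$ by a single element $z$. Take $f(S)=|S|$, $\theta=5$ and

$$g(S)=3n_1+\mathbf 1[z\in S]\big(2+(K-1)a_1\big).$$

For disjoint sets, $g(S\cup T)-g(S)-g(T)\le(K-1)\max\{g(S),g(T)\}$, so (1) holds. The only feasible pair is $\{o_1,z\}$, and $o_1$ cannot be recognized before $z$ arrives. For feasible outputs, every ratio above $1/2$ therefore needs linear memory.

### 3.4 Continuing the Overflow

*Proof of Theorem 1.3(ii).* For the algorithm, let $t$ be the largest power of two with $(2t)^p\le\beta$. Then $4t>\beta^{1/p}$, and Proposition 3.1 gives the claim.

For the lower bound, take $f=h$, $g(S)=|S|^p$ and $\theta=m^p$. The cost does not depend on $O$, so the proof of Lemma 3.2 applies unchanged. Its curvature is at most $\gamma$ by Lemma 2.1(a) and the inequality $(x+y)^p\le2^{p-1}(x^p+y^p)$.

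A permitted set of decoys has at most $\beta^{1/p}m$ elements, so $\bar u\le\beta^{1/p}$ in (4). Its value is at most

$$\Big((1+\delta)\frac{\beta^{1/p}}{1+\beta^{1/p}}+o(1)\Big)m .$$

Choose $\delta$ small and then $m$ large. ∎

*Proof idea for Theorem 1.3(i).* We charge a high power of the moving average, so that a fixed overflow buys almost no additional decoys. The pairs that threaten (1) are those in which each set's decoys raise the price of the other set's planted elements. A second term makes one set of every such pair expensive on its own. Appendix A.2 gives the complete proof.

This bound is tight to first order when every element is worth $o(1-\gamma)\,\mathrm{OPT}$, as in the hard instance. Indeed, take $\varepsilon=o(1-\gamma)$ in Theorem 1.2(i) and delete the last element of the output. The resulting set is feasible and has ratio $(1-o(1))(1-\gamma)$.

## 4 Conclusions and Remarks

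The curvature of Srivastava and Teng determines the one-pass ratio exactly for general objectives with one extra element, and for every objective curvature when elements are small. The lower bounds also apply to their dual covering problem, because each hard instance contains a set of known value $m$ and cost at most $\theta$. They do not constrain algorithms that can revisit the input.

Two cases remain open. For $c<1$, large elements and nearly feasible outputs, we only place the optimal ratio between $\rho(\gamma,1)$ and $\rho(\gamma,c)$. For overflow, we determine two limiting regimes but not the exact curve at finite $\beta$ and $\gamma$.

## A Complete Proofs

### A.1 With Curvature of $f$

*Proof of Theorem 1.2(ii).* Assume (N), so that $f(v)\le\varepsilon^4$ for all $v$. List the elements of $O$ in stream order as $o_1,o_2,\dots$. We describe a process that knows $O$, and show that its final set is one of the sets built by Algorithm 2.

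**The process.** The process grows a set $S$ and *retires* the elements of $O$ in order. When it retires $o_j$, it records a set $T_j$. With $r=(1-3\varepsilon)/K$, define

$$D=g(S)-r\sum_{j\text{ retired}}g(o_j\mid T_j),\qquad E=\phi(S)-r\sum_{j\text{ retired}}\phi(o_j\mid T_j).$$

Let $\Psi(x)=\varepsilon x+\max\{x,0\}^2/\varepsilon^2$. This function is increasing, and its derivative is $(2/\varepsilon^2)$-Lipschitz.

The process keeps a reference value $\hat D$, initially 0. Before each step, if $|D-\hat D|>\varepsilon^3$, it resets $\hat D$ to a multiple of $\varepsilon^3$ nearest to $D$. It then sets $\lambda=\Psi'(\hat D)$, which is a positive multiple of $\varepsilon$. Let $o_j$ be the first unretired element.

- If $\phi(o_j\mid S)<\lambda g(o_j\mid S)$, retire $o_j$ with $T_j=S$.
- Otherwise, let $v$ be the first element arriving after all of $S$ with $\phi(v\mid S)\ge\lambda g(v\mid S)$. If $v=o_j$, retire it with $T_j=S$. In either case, add $v$ to $S$.

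By induction, the first unretired element arrives after all of $S$. So $v$ exists and arrives no later than $o_j$. The process ends when all of $O$ is retired.

**One step.** Let $x$ and $y$ be the marginal $\phi$-value and marginal cost of the element handled in a step. The change $(\Delta E,\Delta D)$ is $-r(x,y)$ in the first case. In the second case it is $(x,y)$ or $(1-r)(x,y)$. In every case, $\Delta E\ge\lambda\Delta D$. We claim that

$$\Delta E\ge\Delta\Psi(D)-4\varepsilon|\Delta D|. \tag{7}$$

If $|\Delta D|\le\varepsilon^3$, then $D$ stays within $2\varepsilon^3$ of $\hat D$ during the step. On that interval $|\Psi'-\lambda|\le4\varepsilon$, which gives (7).

An added element has $y\le x/\lambda\le\varepsilon^3$. So a step with $|\Delta D|>\varepsilon^3$ belongs to the first case. There $\Delta\Psi(D)\le0$ and $\Delta E\ge-\varepsilon^4\ge-\varepsilon|\Delta D|$, which again gives (7).

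**Feasibility.** Suppose the current set $S$ is feasible, and let $B=S\setminus O$. All of $T_j$ arrives before $o_j$, so $T_j\subseteq B\cup\{o_1,\dots,o_{j-1}\}$. Supermodularity, telescoping and Lemma 2.1(b) give

$$\sum_{j\text{ retired}}g(o_j\mid T_j)\le g(O\mid B)\le K .$$

Hence $D\ge-1$, and the total variation of $D$ so far is at most $g(S)+rK\le2$. Summing (7) yields

$$E\ge\Psi(D)-8\varepsilon. \tag{8}$$

Since $E\le f(S)\le1$, this forces $D\le2\varepsilon$. Therefore $g(S)\le D+rK\le1-\varepsilon$. The next added element costs at most $\varepsilon^3$, so $S$ remains feasible. By induction, all these bounds hold throughout.

**The schedule.** We always have $\lambda\le\Psi'(2\varepsilon+\varepsilon^3)\le5/\varepsilon$. Each reset requires $D$ to have moved by at least $\varepsilon^3/2$ since the previous one, so there are at most $4/\varepsilon^3$ resets. Also $|S|\le k$. The thresholds used when elements were added thus form a sequence listed by Algorithm 2, and that sequence produces $S$.

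**The value.** At the end, (8) and $D\ge-1$ give $E\ge-9\varepsilon$. Submodularity and the same telescoping give

$$\sum_j\phi(o_j\mid T_j)\ge\phi(O\mid B)\ge X,\qquad\text{where}\quad X=\ell(O)+\frac{K}{K+1}\big(f_1(O)-f_1(S)\big).$$

Since $X\le1$, we get $\phi(S)\ge rX-9\varepsilon\ge X/K-12\varepsilon$. Adding $f_1(S)/(K+1)$ to both sides yields

$$f(S)\ge\frac{\ell(O)}{K}+\frac{f_1(O)}{K+1}-12\varepsilon .$$

Finally, $\ell(O)\ge(1-c)f(O)$ and $f(O)\ge1-2\varepsilon$. So $f(S)\ge\rho(\gamma,c)-14\varepsilon$. ∎

### A.2 Continuing the Overflow

*Proof of Theorem 1.3(i).* Choose $\xi>0$ with $(1+\xi)^3<1+\varepsilon$, and an integer $d\ge2$ with $(2\beta)^{1/d}\le1+\xi$. In this proof, put

$$\kappa=\frac{K}{1+\xi},\qquad s=\kappa^{-2},\qquad q=(1-d\kappa^{-3})^{1/d},\qquad m=\lceil\kappa^3\ln^2\kappa\rceil .$$

Asymptotic notation refers to $\kappa\to\infty$ with $d$ fixed. It is uniform over $N$ and over all sets. Note that $1-q=(1+o(1))\kappa^{-3}$.

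**The cost.** Use the stream of Section 3.2, with $f(S)=|S|$. For a set $S$, define

$$x_0=0,\qquad x_j=qx_{j-1}+sa_j,\qquad A_j=a_1+\dots+a_j,\qquad A=A_m,\qquad J=\{j:b_j=1\}.$$

Then $x_j\le sA_j$. Let $g(S)=|S|+P(S)+Q(S)$, where

$$P(S)=\frac{\kappa}{ds}\sum_{j\ge1}\big[(qx_{j-1}+sn_j)^d-(qx_{j-1})^d\big],$$

$$Q(S)=s\sqrt\kappa\sum_{j\ge1}\big[(A_{j-1}+n_j)^2-A_{j-1}^2\big].$$

The function $g$ is causal. It is a polynomial in the membership indicators with nonnegative coefficients and no constant term. It is therefore normalized, monotone and supermodular. Regrouping the sums, and using $1-q^d=ds/\kappa$, gives

$$P(S)=\|x\|_d^d+\frac{\kappa}{ds}\sum_{j\in J}\big[(x_j+s)^d-x_j^d\big],\qquad Q(S)=s\sqrt\kappa\Big[A^2+\sum_{j\in J}(2A_j+1)\Big]. \tag{9}$$

In particular, $g(O)=(1+o(1))m$. We set $\theta=2m$.

**Bounding the number of decoys.** Let $m'=m+\lceil\kappa^3\ln\kappa\rceil$. Then $m'=(1+o(1))m$ and $q^{m'-m}=o(1)$, so

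$$\sum_{j\le m'}x_j\ge\big(1-q^{m'-m}\big)\frac{sA}{1-q}=(1-o(1))\,\kappa A .$$

By Hölder's inequality and $\|x\|_d^d\le g(S)$, every set satisfies

$$A\le(1+o(1))\,\frac m\kappa\Big(\frac{g(S)}{m}\Big)^{1/d}. \tag{10}$$

For large $\kappa$, a set of decoys of cost at most $\beta\theta$ thus has at most $(1+\xi)^3m/K$ elements. By Lemma 3.2, it remains only to verify the curvature.

**Bounding the curvature.** Let $S$ and $T$ be disjoint, and let $M=\max\{g(S),g(T)\}$. We show that

$$g(S\cup T)\le(1+o(1))\,\kappa M. \tag{11}$$

For large $\kappa$ the right side is at most $KM$, which implies (1) by Lemma 2.1(a).

Below, superscripts indicate the set, and quantities without a superscript refer to $S\cup T$. By (9),

$$|S\cup T|\le2M,\qquad\|x\|_d\le2M^{1/d},\qquad s\sqrt\kappa\,A^2\le4M .$$

By (10), $A\le3(m/\kappa)(M/m)^{1/d}$. Since $|J|\le\min\{m,2M\}$, it follows that $A|J|\le6mM/\kappa$. Therefore

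$$s\sqrt\kappa\sum_{j\in J}(2A_j+1)=O(\sqrt\kappa\,\ln^2\kappa)\,M .$$

All these contributions to $g(S\cup T)$ are $o(\kappa)M$. The remaining term of (9) is at most $\kappa\sum_{j\in J}(x_j+s)^{d-1}$.

To bound this sum, let $\eta=\kappa^{-1/4}$. Let $j_S$ be the first index with $sA_j^S>\eta$, or $\infty$ if there is none, and define $j_T$ in the same way. By symmetry, assume $j_S\le j_T$. Split $J$ into three parts.

- **$J_1=\{j\in J^S:j<j_S\}$.** Here $x_j+s\le3\eta$, and $|J_1|\le M$. This part contributes $o(M)$.

- **$J_2=\{j\in J^T:j<j_T\}$.** Here $x_j+s\le x_j^S+2\eta$, and $|J_2|\le M$. By the inequalities of Hölder and Minkowski, this part contributes at most
$$|J_2|^{1/d}\big(\|x^S\|_d+2\eta|J_2|^{1/d}\big)^{d-1}\le(1+2\eta)^{d-1}M .$$

- **$J_3=J\setminus(J_1\cup J_2)$.** Each index here contributes at least $2\eta\sqrt\kappa=2\kappa^{1/4}$ to $Q(S)$ or to $Q(T)$. Hence $|J_3|\le\kappa^{-1/4}M$, and this part contributes at most
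$$|J_3|^{1/d}\big(\|x\|_d+s|J_3|^{1/d}\big)^{d-1}=o(M).$$

The three parts sum to at most $(1+o(1))M$. This proves (11) and the theorem. ∎
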